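# Quantum Mechanical Data Assimilation Beyond the Ehrenfest Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-time behavior of quantum mechanical data assimilation (QMDA) for a class of chaotic systems. These are area-preserving Anosov maps of the 2-torus with a constant invariant cone, observed with noise and discretized in a Fourier basis of dimension $L$. Unless all periodic orbits have the same Lyapunov exponent, QMDA agrees with the Bayesian filter for $(\log L)/(2\chi)$ steps and, to leading order, no longer. Here $\chi$ is the Lyapunov exponent of the area measure. After that time, QMDA converges to a different filter, in which every likelihood is multiplied by a negative power of the local expansion rate. We identify this power on every time scale, and show that QMDA is consistent uniformly in time if and only if the map is affine. The projected wavefunction itself remains accurate at all times. This leads to a modified scheme whose density matrices forecast smooth observables with an error smaller than any power of $1/L$, uniformly in time and in the data.

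## 1. Introduction

Sequential data assimilation estimates the state of a dynamical system by alternating forecasts with Bayesian updates. A numerical filter is built at a fixed resolution and is then run for as long as data arrive. The relevant notion of consistency is therefore convergence to the Bayesian filter uniformly in time.

QMDA [1, 2] represents a probability density by its square root, viewed as a wavefunction. It evolves this wavefunction with Koopman and multiplication operators compressed to an $L$-dimensional space. The resulting forecasts automatically preserve positivity. Freeman, Giannakis, Mintz, Ourmazd, and Slawinska [1] showed that the forecast and analysis steps are consistent as $L\to\infty$, which covers any fixed number of cycles. Their experiments, however, run for thousands of cycles on chaotic systems, where the posterior can develop unresolved structure after about $\log L$ cycles.

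In this paper, we determine what QMDA computes in that regime for uniformly hyperbolic dynamics. The limits of long time and high resolution generally do not commute. The long-time limit is an explicit filter that favors trajectories of weak instability.

### 1.1. Previous work

The consistency statements for QMDA in [1, 2], and in the recent accounts [3, 4], concern fixed times. For hyperbolic signals, Oljača, Kuna, and Bröcker [5] proved stability of the exact filter. Time-uniform bounds for particle filters [6] and for filters based on positive semidefinite models [7] assume mixing transition kernels, which excludes invertible deterministic dynamics.

Our analysis of the wavefunction uses anisotropic spaces of the kind developed by Baladi and Tsujii [8] and by Faure, Roy, and Sjöstrand [9], with a perturbation argument in the spirit of Keller and Liverani [10]. The closest numerical results treat Fejér approximation of Anosov transfer operators [11] and of cocycles of expanding maps [12].

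The growth of $\sum_{|k|\le K}|\hat\nu(k)|^2$ for self-similar measures $\nu$ was studied by Strichartz [13] and by Lau and Wang [14]. The equation for our exponent $s$ is a random version of the pressure formula for correlation dimension [15]. We also need the spatial distribution of this Fourier energy; a related limit for multiplicative chaos appears in [16]. To find it, we adapt Kesten's method of proving ratio limits by exchanging patterns [17].

### 1.2. Contributions

1. *Sharp horizon.* QMDA is consistent up to the Ehrenfest time $(\log L)/(2\chi)$ and inconsistent at every larger multiple of it, provided two periodic orbits have different Lyapunov exponents (Theorem 2.1).

2. *The limit at later times.* Under the same condition, we identify the limiting forecast on all time scales (Theorem 2.1).

3. *Rigidity.* Uniform consistency holds exactly for affine maps (Theorem 2.2).

4. *A uniformly accurate scheme.* A recursion of the same cost, with a different readout, preserves positivity and is accurate to all orders, uniformly in time (Theorems 2.3 and 2.4).

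## 2. Long-time limits of matrix mechanical data assimilation

Let $X=\mathbb R^2/2\pi\mathbb Z^2$, let $\mu$ be normalized area, and let $\Phi:X\to X$ be a smooth area-preserving Anosov diffeomorphism. Assumption A.1 gives the precise hypotheses and is in force throughout. Let $V$ be a unit vector field spanning the unstable direction, and put
$$J(x)=|D\Phi(x)V(x)|,\qquad \chi=\int_X\log J\,d\mu .$$

The signal is $x_n=\Phi^n(x_0)$, $n\in\mathbb Z$, with $x_0\sim\mu$. Given the signal, the observations $y_n$ are independent with laws $g_y(x_n)\,dy$. We write $g_n=g_{y_n}$, and $\mathbb E$ denotes expectation over the observations.

### 2.1. Bayesian and matrix mechanical forecasts

For a sequence $b=(b_k)$ of positive functions, define
$$Z_{i,j}[b]=\int_X\prod_{k=i}^{j-1}b_k\circ\Phi^k\,d\mu,\qquad q_n[b]=\frac1{Z_{0,n}[b]}\prod_{k=0}^{n-1}b_k\circ\Phi^{k-n}.$$
The Bayesian density of $x_n$ given $y_0,\dots,y_{n-1}$ is $p_n=q_n[g]$. We identify densities with measures and write $p_n(f)=\int fp_n\,d\mu$.

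Let $Uf=f\circ\Phi$ be the Koopman operator on $L^2(\mu)$. Let $\Pi_K$ be the projection onto the span of the functions $e_k(x)=e^{ik\cdot x}$ with $|k|\le K$. These are the leading eigenfunctions of the heat kernel, and their number is $L\sim\pi K^2$. The QMDA wavefunction and its forecast of $f\in C(X)$ are
$$\xi_0=1,\qquad \xi_{n+1}=\Pi_KU^*\Pi_K(\sqrt{g_n}\,\xi_n),\qquad \omega_{n,K}(f)=\frac{\langle\xi_n,f\xi_n\rangle}{\|\xi_n\|^2}.\tag{2.1}$$
This is the pure-state algorithm implemented in [1], with exact matrix elements and with the effect proportional to the true likelihood. As in that implementation, the square root is taken before projection. There is no sampling error or model error in (2.1).

### 2.2. Tilted filters

For $\sigma\in\mathbb R$, define the *tilted filter* $p_n^\sigma=q_n[gJ^{-\sigma}]$, so that $p_n^0=p_n$. Put
$$\Lambda(\sigma)=\lim_{n\to\infty}\frac1n\,\mathbb E\log\frac{Z_{0,n}[gJ^{-\sigma}]}{Z_{0,n}[\sqrt g]^2}.$$
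By Lemma B.2, $\Lambda$ is convex, differentiable, and strictly decreasing, and it has a unique zero $s>0$.

**Theorem 2.1.** *Suppose that $\Phi$ has two periodic orbits with different Lyapunov exponents. For $\theta\in[0,\infty)$, the function $\sigma\mapsto\sigma+\theta\Lambda(\sigma)$ has a unique minimizer $\sigma(\theta)$ on $[0,s]$. Set $\sigma(\infty)=s$. Let $K\to\infty$ and $n/\log K\to\theta\in[0,\infty]$. Then the following hold.*

*(a) For every $f\in C(X)$,*
$$\mathbb E\big|\omega_{n,K}(f)-p_n^{\sigma(\theta)}(f)\big|\to0 .$$

*(b) We have $\sigma(\theta)=0$ if and only if $\theta\le1/\chi$, and $\sigma(\theta)=s$ if and only if $\theta\ge1/|\Lambda'(s)|$.*

*(c) If $\theta>1/\chi$, then $\mathbb E|\omega_{n,K}(f)-p_n(f)|$ converges to a strictly positive limit for every $f$ outside a proper closed subspace of $C(X)$.*

*Proof.* See Appendix D. ∎

The mechanism can be described informally. Near a point $x$, the projection resolves an old observation until the expansion accumulated along the past orbit of $x$ reaches $K$. After that, the corresponding factor $\sqrt g$ is averaged before it is squared, which loses mass by Jensen's inequality. Weakly unstable orbits keep more factors resolved and lose less mass. The excess weight that they receive does not vanish as $K\to\infty$.

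### 2.3. Rigidity

The next result makes no assumption on periodic orbits.

**Theorem 2.2.** *The map $\Phi$ is affine if and only if*
$$\lim_{K\to\infty}\ \sup_{n\ge0}\ \mathbb E|\omega_{n,K}(f)-p_n(f)|=0\qquad\text{for every }f\in C(X).\tag{2.2}$$

*Proof.* See Appendix E. ∎

### 2.4. Accuracy of the wavefunction

The bias is not caused by an accumulation of errors in the retained Fourier coefficients. We write $O(K^{-\infty})$ for a quantity that is $O(K^{-N})$ for every $N$.

**Theorem 2.3.** *Let $\mathcal B$ be a compact set of strictly positive functions in $C^\infty(X)$. For $b_0,b_1,\ldots\in\mathcal B$, let $\zeta_0=1$ and $\zeta_{n+1}=\Pi_KU^*\Pi_K(b_n\zeta_n)$. For all sufficiently large $K$, the numbers $\langle1,\zeta_n\rangle$ are positive, and*
$$\Big\|\frac{\zeta_n}{\langle1,\zeta_n\rangle}-\Pi_Kq_n[b]\Big\|=O(K^{-\infty}),$$
*uniformly in $n\ge0$ and in the sequence $b$.*

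*Proof.* See Appendix C.1. ∎

### 2.5. Positivity-preserving readout

Run the recursion of Theorem 2.3 with $b_n=g_n$ instead of $\sqrt{g_n}$, and put $u_n=\zeta_n/\langle1,\zeta_n\rangle$. The function $u_n$ need not be positive, but one small linear system converts it to a density matrix.

Fix a small $\alpha>0$, and let $N_j$ be the number of $k\in\mathbb Z^2$ with $|k|\le K/4$ and $|k-j|\le K/4$. Find $w_n\in\operatorname{ran}\Pi_{K^\alpha}$ such that
$$N_j\,\widehat{w_nu_n}(j)=\hat u_n(j),\qquad |j|\le K^\alpha.\tag{2.3}$$
With $\pi f$ denoting multiplication by $f$, set $\rho_n=\Pi_{K/4}\,\pi(w_nu_n)\,\Pi_{K/4}$.

**Theorem 2.4.** *There is $\alpha>0$ such that the following holds for all sufficiently large $K$, all $n\ge0$, and every observation sequence. System (2.3) has a unique solution, $\rho_n$ is a density operator, and for each $f\in C^\infty(X)$,*
$$\operatorname{tr}(\rho_n\,\pi f)=p_n(f)+O(K^{-\infty}),$$
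*uniformly in $n$ and in the observations.*

*Proof.* See Appendix C.2. ∎

## 3. Perturbed cat map

For $0\le\varepsilon<1$, consider
$$\Phi_\varepsilon(x_1,x_2)=(x_1+x_2+\varepsilon\sin x_2,\ x_1+2x_2+\varepsilon\sin x_2),$$
observed through a bit $y=\pm1$ of probability $\frac12+\frac y4\cos x_1$. Its derivative is
$$\begin{pmatrix}1&a\\1&1+a\end{pmatrix},\qquad a=1+\varepsilon\cos x_2>0,$$
so Assumption A.1 holds with the cone $\{v_1v_2\ge0\}$. For $\varepsilon=0$, QMDA is uniformly consistent by Theorem 2.2.

Now let $\varepsilon>0$. The fixed point $(0,0)$ has $a=1+\varepsilon$. The periodic orbit $(\pi,0),(\pi,\pi),(0,\pi)$ has $a=1+\varepsilon,1-\varepsilon,1-\varepsilon$. By strict monotonicity of the Perron eigenvalue, its Lyapunov exponent is smaller. Theorem 2.1 therefore applies for every $0<\varepsilon<1$: an arbitrarily small nonlinearity creates a long-time bias that persists as $L\to\infty$. The scheme of Theorem 2.4 is uniformly consistent for every member of the family.

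## 4. Concluding remarks

For the systems considered here, QMDA computes the resolved part of the wavefunction to all orders at all times. Its long-time error arises from applying the Born rule to that resolved part. We have identified when this error appears and what it converges to, and we have removed it while retaining a positive state.

The results concern exact Fourier matrices and uniformly hyperbolic maps in two dimensions. They do not quantify the bias in the climate experiments of [1]. The readout (2.3) is a classical computation, and we do not know whether it has an efficient quantum implementation.

## Appendix A. Assumptions

**Assumption A.1.**

(a) $\Phi$ is a $C^\infty$ diffeomorphism with $\det D\Phi=1$. There are $\lambda>1$ and a closed double cone $\mathcal C\subset\mathbb R^2$, bounded by two distinct lines, such that for every $x$:

- $D\Phi(x)$ maps $\mathcal C\setminus\{0\}$ into the interior of $\mathcal C$;
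- $|D\Phi(x)v|\ge\lambda|v|$ for $v\in\mathcal C$;
- $|D\Phi(x)^{-1}v|\ge\lambda|v|$ for $v\notin\mathcal C$.

(b) The observation space is a compact metric space with a probability measure $dy$. The map $y\mapsto g_y$ is continuous into the strictly positive functions in $C^\infty(X)$, and $\int g_y(x)\,dy=1$. The law $g_y(x)\,dy$ is not the same for all $x$.

We use the following classical consequences of (a). The map $\Phi$ is Anosov and mixing, its unstable leaves are dense, and $J\ge\lambda$ [18]. It acts hyperbolically on $H^1(X)$ and has a fixed point [19]. The field $V$ is $C^{1+\alpha_0}$ for some $\alpha_0>0$ [20]. We denote its flow by $W^v$, $v\in\mathbb R$.

A Markov partition of small diameter gives a mixing subshift of finite type $\Sigma$ and a Hölder, boundedly finite-to-one coding $\Sigma\to X$. The measure $\mu$ lifts to the Gibbs measure of the potential $-\log J$, whose pressure is zero [18, 21]. We use the same notation for objects on $X$ and their lifts to $\Sigma$.

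The letters $C$ and $c$ denote positive constants that may change, and $\asymp$ means that a ratio is bounded above and below by such constants. We write
$$b^{(\tau)}(x)=\prod_{k=1}^\tau b_{-k}(\Phi^{-k}x),\qquad J^{(\tau)}(x)=\prod_{k=1}^\tau J(\Phi^{-k}x).$$
For $x,x'$ on the same unstable leaf, put
$$\Delta(x,x')=\lim_{\tau\to\infty}\log\frac{J^{(\tau)}(x')}{J^{(\tau)}(x)} .$$
We have $\Delta(\Phi x,\Phi x')-\Delta(x,x')=\log J(x')-\log J(x)$. Since leaves are dense, $\Delta$ vanishes identically only if $J$ is constant.

## Appendix B. Gibbs states

### B.1. Time-dependent weights

We need the usual one-dimensional Gibbs theory, with constants uniform over time-dependent weights. Let $\mathcal G$ be the set of sequences $(b_k)_{k\in\mathbb Z}$ for which the supremum norms and Lipschitz constants of the $\log b_k$ are at most a fixed large constant. It is compact under termwise uniform convergence.

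A *replacement* $\gamma$ changes one word, on a finite interval of coordinates, to another word with the same first and last symbols. It is a bijection between two cylinders of $\Sigma$. A probability measure $P$ on $\Sigma$ is a *Gibbs state* for $b$ if, for every replacement $\gamma$ and Borel subset $E$ of its domain,
$$P(\gamma E)=\int_E j_b\,dP,\qquad j_b(x)=\prod_{k\in\mathbb Z}\frac{(b_k/J)(\Phi^k\gamma x)}{(b_k/J)(\Phi^kx)}.\tag{B.1}$$
The product converges uniformly and is continuous in $(b,x)$. If $b_k=1$ outside $[i,j)$, then the density $\prod_kb_k\circ\Phi^k/Z_{i,j}[b]$ defines a Gibbs state.

**Lemma B.1.** *Each $b\in\mathcal G$ has a unique Gibbs state $P_b$, which depends weakly continuously on $b$. The following hold uniformly over $\mathcal G$.*

*(a) For $i\le j\le l$, we have $Z_{i,l}\asymp Z_{i,j}Z_{j,l}$. For a cylinder $A$ on $[i,j]$ and $x\in A$,*
$$P_b(A)\asymp\frac{\mu(A)}{Z_{i,j}}\prod_{k=i}^{j-1}b_k(\Phi^kx).$$

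*(b) The conditional probability of $A$ given the coordinates outside $[i-d,j+d]$ converges to $P_b(A)$ as $d\to\infty$, uniformly for bounded $j-i$.*

*(c) Let $f_1,\dots,f_N$ belong to a fixed compact subset of $C(\Sigma)$, and let $k_1,\dots,k_N$ be distinct integers. For each $\epsilon>0$, the average $N^{-1}\sum_i f_i\circ\Phi^{k_i}$ differs from its mean by more than $\epsilon$ with $P_b$-probability at most $C_\epsilon e^{-c_\epsilon N}$.*

*(d) Suppose that $b_k=1$ for $k\ge0$. If $J^{(\tau)}(x)\asymp1/r$, then the ball $B(x,r)\subset X$ satisfies*
$$P_b(B(x,r))\asymp r^2\,b^{(\tau)}(x)/Z_{-\tau,0}.$$

*Proof.* Weak limits of the states with finitely many nontrivial weights give existence.

The product $w(A)=\prod_{k=i}^{j-1}(b_k/J)(\Phi^kx)$ varies by a bounded factor over $x\in A$. By mixing of $\Sigma$, any word on $[i,j]$ can be replaced by any other after changing boundedly many neighboring symbols. Thus (B.1) gives $P(A)\asymp w(A)/\sum_{A'}w(A')$ for every Gibbs state. Since $\mu(A)\asymp\prod_kJ(\Phi^kx)^{-1}$, the denominator is comparable to $Z_{i,j}$. Splitting and joining words proves the remaining assertion of (a).

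In particular, any two Gibbs states satisfy $P\ge c_0P'$ for a fixed $c_0>0$. Let $c$ be maximal with $P\ge cP'$. If $c<1$, then $(P-cP')/(1-c)$ is a Gibbs state and dominates $c_0P'$, contradicting maximality. This proves uniqueness, and continuity follows by compactness.

For (b), translate so that $i=0$ and take any sequence of weights and boundary conditions with $d\to\infty$. Along a subsequence, the weights converge and the conditional laws converge weakly. The limiting law satisfies (B.1), so it is the unique Gibbs state of the limiting weights. This gives uniform convergence.

For (c), approximate the $f_i$ within $\epsilon/4$ by functions of boundedly many coordinates. Divide the $k_i$ into residue classes modulo a large fixed integer. By (b), the conditional mean of each term, given the earlier terms of its class, is within $\epsilon/4$ of its mean. Apply Azuma's inequality to each class.

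For (d), partition $\Sigma$ into cylinders by extending the past and future words until the corresponding products of $J$ first exceed $1/r$ throughout the respective half-cylinders. These cylinders have diameter $O(r)$ in $X$ and area comparable to $r^2$. Hence boundedly many of them meet $B(x,r)$, and this ball contains a cylinder of the partition at scale $cr$. The backward orbit of a point within $O(r)$ of $x$ is within $O(\lambda^{k-\tau})$ of that of $x$ at step $k\le\tau$. Therefore $b^{(\tau)}$ and $J^{(\tau)}$ have bounded distortion on all these cylinders, and (a) applies. ∎

The measures in (d) are uniformly doubling. Let $G_r$ be the heat kernel with Fourier coefficients $e^{-r^2|k|^2}$. Summing the Gaussian over dyadic annuli gives, for $r\le1$,
$$G_r*P_b(x)\asymp r^{-2}P_b(B(x,r))\ge cr^C,\qquad |r\,\partial_r\log G_r*P_b(x)|\le C.\tag{B.2}$$

### B.2. The function $\Lambda$

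Here and in Appendices D and E, we shift time so that the data are $y_{-n},\dots,y_{-1}$. By stationarity, this does not change the expectations in Theorems 2.1 and 2.2. We then have
$$p_n^\sigma=(gJ^{-\sigma})^{(n)}/Z_{-n,0}[gJ^{-\sigma}].$$
By Lemma B.1, this measure converges weakly to a Gibbs state $p_\infty^\sigma$.

**Lemma B.2.** *The function $\Lambda$ is well defined, convex, and differentiable. It satisfies $\Lambda'\le-\log\lambda$, $\Lambda'(0)=-\chi$, and $\Lambda(0)>0$. Almost surely, for every $\sigma$,*
$$Z_{-n,0}[gJ^{-\sigma}]\big/Z_{-n,0}[\sqrt g]^2=e^{n\Lambda(\sigma)+o(n)},\tag{B.3}$$
*and $n^{-1}\log J^{(n)}\to-\Lambda'(\sigma)$ in $p_n^\sigma$-probability.*

*Proof.* The observations are stationary and ergodic, and $\log Z_{i,j}$ is additive up to a bounded error. Kingman's subadditive ergodic theorem gives (B.3) for rational $\sigma$. Uniform Lipschitz continuity of $n^{-1}\log Z_{-n,0}$ in $\sigma$ extends it to all $\sigma$. Convexity follows from Hölder's inequality, and the bound on slopes follows from $J\ge\lambda$.

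By (B.3),
$$\int(J^{(n)})^{-\eta}\,p_n^\sigma\,d\mu=e^{n(\Lambda(\sigma+\eta)-\Lambda(\sigma))+o(n)}.$$
Fix $\epsilon>0$. For sufficiently small $|\eta|$, Lemma B.1(c) bounds the logarithm of the left side by $-\eta\,p_n^\sigma(\log J^{(n)})+n\epsilon|\eta|+O(1)$. Consequently,
$$\Lambda(\sigma+\eta)+\Lambda(\sigma-\eta)-2\Lambda(\sigma)\le2\epsilon|\eta|,$$
so $\Lambda$ is differentiable. Chernoff's bound now gives the convergence in probability. Since $\mathbb E\,p_n(\log J^{(n)})=n\chi$, we obtain $\Lambda'(0)=-\chi$.

Let $D_n=\log(Z_{0,n}[g]/Z_{0,n}[\sqrt g]^2)$. The joint density of $y_0,\dots,y_{n-1}$ is $Z_{0,n}[g]$, so
$$\mathbb Ee^{-D_n}=\iint\prod_{k=0}^{n-1}\Big(\int\sqrt{g_y(\Phi^kx)\,g_y(\Phi^kx')}\,dy\Big)\,d\mu(x)\,d\mu(x').$$
The function $\int\sqrt{g_y(x)g_y(x')}\,dy$ is at most one, and is strictly less than one on a nonempty open set. Ergodicity of $\Phi\times\Phi$ gives $\mathbb Ee^{-D_n}\to0$. Hence $\mathbb ED_n\to\infty$ by Jensen's inequality. Almost additivity gives $|\mathbb ED_n-n\Lambda(0)|\le C$, so $\Lambda(0)>0$. ∎

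## Appendix C. Finite-dimensional approximation

### C.1. Proof of Theorem 2.3

Rescale so that $b\ge1$ for all $b\in\mathcal B$. Then $Z_{i,j}\ge1$, and $Z_{i,j}$ increases with the interval. Write $q_n=q_n[b]$ and
$$T_{n,K}=\Pi_KU^*\Pi_K\,\pi(b_n)\,\Pi_K,\qquad T_n=T_{n,\infty}=U^*\pi(b_n).$$

*Triangular structure.* Let $\mathcal C^*$ be the rotation of $\mathcal C$ by a right angle. Since $\det D\Phi=1$, the matrices $F_x=D\Phi(x)^{-\top}$ satisfy the cone conditions of Assumption A.1(a) with $\mathcal C^*$. Integration by parts gives
$$U^*_{lk}=\int e^{i(k\cdot x-l\cdot\Phi(x))}\,d\mu=O\big((|k|+|l|)^{-\infty}\big)\quad\text{if }\inf_x|F_xk-l|\ge c(|k|+|l|).\tag{C.1}$$

Fix $1<\varrho<\lambda$. Set $\nu(0)=0$, and set $\nu(k)=\pm j$ when $\varrho^{j-1}\le|k|<\varrho^j$, with the plus sign exactly when $k\in\mathcal C^*$. The condition in (C.1) holds whenever $\nu(l)\le\nu(k)$:

- If both levels are positive, then $|l|\le\varrho|k|$ and $|F_xk|\ge\lambda|k|$.
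- If both are negative, then $|k|\le\varrho|l|$ and $|F_x^{-1}l|\ge\lambda|l|$.
- If their signs are opposite, then the angle between $F_xk$ and $l$ is bounded below.
- If $k=0$ or $l=0$, the condition is immediate.

The condition survives a change of $k$ by a small multiple of $|k|+|l|$, and $\hat b$ decays rapidly. Thus the entries of $T_{n,K}$ with $\nu(l)\le\nu(k)$ also decay rapidly, uniformly in $n$ and $K\le\infty$.

Let $\mathcal H_m$ be the Hilbert space with norm $\|u\|_m^2=\sum_k\varrho^{-2m\nu(k)}|\hat u(k)|^2$. The entries of $T_{n,K}$ with $\nu(l)=\nu(k)+d$ form a block shift of norm at most $\varrho^{-md}\|b_n\|_\infty$ on $\mathcal H_m$. Sum over $d\ge1$, and add the tail of the rapidly decaying part. For every sufficiently large $m$, this gives $K_1$ and a decomposition
$$T_{n,K}=S_{n,K}+R_{n,K},\qquad\|S_{n,K}\|\le\tfrac12,\qquad R_{n,K}=\Pi_{K_1}R_{n,K}\Pi_{K_1}.\tag{C.2}$$

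The pairs $(b_n,\Pi_K)$, including $\Pi_\infty=I$, range over a compact set, with the strong topology on projections. On this set, $R$ is norm-continuous. Since the blocks are finite, $S$ and $S^*$ are strongly continuous. Every finite product containing a factor $R$ is therefore norm-continuous in its parameters.

*Products are nearly of rank one.* Put
$$A_{i,K}=T_{i+N-1,K}\cdots T_{i,K}/Z_{i,i+N},\qquad A_i=A_{i,\infty},\qquad\ell_i(u)=\langle1,A_iu\rangle .$$
Expand $A_i$ using (C.2), and group the terms by the positions of the leftmost and rightmost $R$. The term without an $R$ has norm at most $2^{-N}$. Between two extreme factors $R$ stands a full product of operators $T_n$. By positivity, its Fourier entries are at most $Z_{i,i+N}$ in modulus, and only entries with $|k|,|l|\le K_1$ matter. A group with $d$ factors $S$ outside the extreme factors $R$ thus has norm at most $C2^{-d}$. There are at most $d+1$ such groups.

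It follows that $A_i$ is bounded on $\mathcal H_m$, uniformly in $i$ and $N$, for every large $m$. Hence $\hat q_n$ decays rapidly outside $\mathcal C^*$, and $\ell_i(e_k)$ decays rapidly inside $\mathcal C^*$, uniformly in all parameters. All these coefficients have modulus at most one. Fix a large $m\ge2$. The $q_n$ then lie in a compact subset of $\mathcal H_m$, and the $\ell_i$ lie in a compact subset of its dual.

Groups with bounded $d$ begin and end with operators from a norm-compact set of finite-rank operators. Therefore $\|A_i-\Pi_{K_2}A_i\Pi_{K_2}\|$ is uniformly small when $N$ and $K_2$ are large. The same is true of $q_{i+N}\otimes\ell_i$.

The entry $\langle e_l,A_ie_k\rangle$ is the mean of $(\bar e_l\circ\Phi^{i+N})(e_k\circ\Phi^i)$ in the Gibbs state with weights on $[i,i+N)$. By Lemma B.1(b) and the uniform continuity of $P_b$, it equals $\hat q_{i+N}(l)\,\ell_i(e_k)+o(1)$ as $N\to\infty$. We conclude that $\|A_i-q_{i+N}\otimes\ell_i\|\to0$ uniformly.

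For fixed $N$, norm-continuity of the products containing $R$ gives $\limsup_{K\to\infty}\sup_{i,b}\|A_{i,K}-A_i\|\le2^{1-N}$. Thus, for any $\epsilon>0$, we can fix $N$ so that for all large $K$,
$$\|A_{i,K}-q_{i+N}\otimes\ell_i\|\le\epsilon.\tag{C.3}$$

By Lemma B.1(a), $\ell_i(q_i)=Z_{0,i+N}/(Z_{0,i}Z_{i,i+N})\ge c$. Hence $\ell_i\ge c/2$ on a ball $\mathcal U_i$ of real elements centered at $q_i$, with radius independent of $i$ and $N$. On this ball, (C.3) shows that
$$\Psi_i(u)=A_{i,K}u/\langle1,A_{i,K}u\rangle$$
is within $C\epsilon$ of $q_{i+N}$ and has Lipschitz constant at most $C\epsilon$. For small $\epsilon$, it maps $\mathcal U_i$ into $\mathcal U_{i+N}$ and contracts distances by a factor of at least two.

*The projected densities nearly solve the recursion.* For $|l|\le K$, the $l$th coefficient of $\Pi_KT_nq_n-T_{n,K}\Pi_Kq_n$ is
$$\sum_{\max(|k|,|k'|)>K}U^*_{lk'}\,\hat b_n(k'-k)\,\hat q_n(k).$$
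All three factors are bounded. Let $Q=\max(|k|,|k'|)$ and fix a small $\eta>0$. If $|k-k'|\ge\eta Q$, the second factor is $O(Q^{-\infty})$. Otherwise, if $k\notin\mathcal C^*$, the third factor is. In the remaining case, $|F_xk'|\ge(\lambda-C\eta)Q$ and $|l|\le Q$, so the first factor is $O(Q^{-\infty})$ by (C.1).

The residual is therefore $O(K^{-\infty})$. On $\operatorname{ran}\Pi_K$, the norms of $L^2$ and $\mathcal H_m$ differ by a factor of at most $CK^m$. It follows that $\Psi_i(\Pi_Kq_i)=\Pi_Kq_{i+N}+O(K^{-\infty})$. By compactness, $\Pi_Kq_i\in\mathcal U_i$ for large $K$.

The errors $E_i=\|\zeta_i/\langle1,\zeta_i\rangle-\Pi_Kq_i\|_m$ thus satisfy $E_0=0$ and
$$E_{i+N}\le\tfrac12E_i+O(K^{-\infty}),\qquad i=0,N,2N,\dots$$
This proves the theorem at multiples of $N$. The intermediate steps involve boundedly many bounded operators, with exact normalizing factors at least one, so the conclusion holds for every $n$. ∎

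### C.2. Proof of Theorem 2.4

Let $\varphi\in\operatorname{ran}\Pi_Q$. By Bernstein's inequality, $|\varphi|\ge\frac12\|\varphi\|_\infty$ on a ball of radius $c/Q$. Hence (B.2) gives
$$p_n(|\varphi|^2)\ge cQ^{-C}\|\varphi\|^2.\tag{C.4}$$

Let $Q=K^\alpha$ and $\Gamma=\Pi_Q\pi(u_n)\Pi_Q$. Theorem 2.3 and (C.4) show that $\Gamma\ge cQ^{-C}$ on $\operatorname{ran}\Pi_Q$. Thus (2.3) has a unique solution, which is real by symmetry.

For $|j|\le Q$, the $j$th coefficient of $\Gamma(N_0w_n-1)$ is $(N_0/N_j-1)\hat u_n(j)=O(Q/K)$. Therefore
$$\|N_0w_n-1\|_\infty\le CQ^{C+3}/K\le\tfrac12$$
if $\alpha$ is small and $K$ is large.

For $\varphi\in\operatorname{ran}\Pi_{K/4}$, the function $w_n|\varphi|^2$ lies in $\operatorname{ran}\Pi_K$. Consequently,
$$N_0\langle\varphi,\rho_n\varphi\rangle\ge\tfrac12p_n(|\varphi|^2)-O(K^{-\infty})\|\varphi\|^2\ge0$$
by (C.4). A direct computation gives $\operatorname{tr}(\rho_n\,\pi e_{-j})=N_j\widehat{w_nu_n}(j)$, which equals $\hat u_n(j)$ for $|j|\le Q$. In particular, $\rho_n$ has unit trace. It is thus a density operator, so $|\operatorname{tr}(\rho_n\,\pi e_j)|\le1$ for all $j$. We obtain
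$$|\operatorname{tr}(\rho_n\,\pi f)-p_n(f)|\le O(K^{-\infty})\|f\|_\infty+2\sum_{|j|>K^\alpha}|\hat f(j)|,$$
which proves the theorem. ∎

## Appendix D. Squared wavefunctions

With the time shift of Appendix B.2, let $q=(\sqrt g)^{(n)}/Z_{-n,0}[\sqrt g]$. Since $\|\Pi_Kq\|\ge1$, Theorem 2.3 gives
$$\omega_{n,K}(f)=\frac{\langle\Pi_Kq,f\,\Pi_Kq\rangle}{\|\Pi_Kq\|^2}+O(K^{-\infty}).\tag{D.1}$$
We first replace the projection by the heat kernel. Define
$$h_r=\frac{G_r*q}{q},\qquad m_r=h_r\,q^2\mu,\qquad M_r=m_r(X)=\sum_ke^{-r^2|k|^2}|\hat q(k)|^2\ge1 .$$
The measure $q^2\mu$ is proportional to $p_n$. By (B.2), $\log h_r$ is uniformly Lipschitz in $\log r$. We write $t=\log(1/r)$ and work on the almost sure event of Lemma B.2.

### D.1. Sliding along unstable leaves

**Lemma D.1.** *There is $\delta>0$ such that, as $r\to0$,*
$$h_r(x')=(1+o(1))\,h_{re^{\Delta(x,x')}}(x),$$
*uniformly in $n$, in the observations, and in pairs $x,x'$ at distance at most $r^{-\delta}$ along an unstable leaf.*

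*Proof.* For $\tau=\lceil\delta t/\log\lambda\rceil$, we have $\Phi^{-\tau}x'=W^v\Phi^{-\tau}x$ with $|v|\le1$. The map $\psi_0=\Phi^\tau W^v\Phi^{-\tau}$ preserves each leaf and sends $x$ to $x'$. It and its inverse have $C^{1+\alpha_0}$ norm $O(r^{-C\delta})$, with $C$ independent of $\delta$.

The derivative $D\psi_0(x)$ is triangular in the orthonormal frames $(V,V^\perp)$. Its normal entry $N(x,x')$ is the derivative of the holonomy of the foliation, and depends only on $x$ and $x'$. By area preservation, $\Phi$ contracts the normal direction by $1/J$. Hence
$$N(x,x')=N(\Phi^{-k}x,\Phi^{-k}x')\,J^{(k)}(x)/J^{(k)}(x').$$
Letting $k\to\infty$ gives $N=e^{-\Delta(x,x')}$.

For a linear form $\ell$, the map $w\mapsto W^{\ell(w-x)}w$ has derivative $I+V(x)\otimes\ell$ at $x$. We can thus choose $\ell$, of norm $O(r^{-C\delta})$, so that $\psi(w)=\psi_0(W^{\ell(w-x)}w)$ has derivative $N\mathsf R$ at $x$, with $\mathsf R$ a rotation. If $\delta$ is small, then on $B(x,r^{1/2})$,
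$$D\psi=N(\mathsf R+O(r^c)).\tag{D.2}$$

The logarithm of $q(\psi w)/q(w)$ is a sum over backward times $k\le n$. Its $k$th term is $O(r^{-C\delta}\lambda^{-k})$, because $w$ and $\psi w$ lie on the same leaf. On $B(x,r^{1/2})$, this term differs from its value at $x$ by $O(r^{1/2-C\delta}C^k)$. Splitting the sum where $C^k=r^{-1/4}$ shows, for small $\delta$, that
$$q(\psi w)/q(w)=(1+o(1))\,q(x')/q(x).\tag{D.3}$$

In $G_r*q(x')$, points farther than $rt$ from $x'$ contribute $O(r^\infty)$, which is negligible by (B.2). On the remaining region, substitute $\psi(w)$. By (D.2), the exponent of the Gaussian changes by $O(r^ct^2)=o(1)$. Together with (D.3), this gives
$$G_r*q(x')=(1+o(1))\,\frac{q(x')}{q(x)}\,G_{r/N}*q(x),$$
as required. ∎

### D.2. Selection of the exponent

Let $r\to0$ and $n/t\to\theta\in(0,\infty]$. For finite $\theta$, let $\sigma$ be any minimizer of $\sigma+\theta\Lambda(\sigma)$ on $[0,s]$, and let $\kappa>0$ be the minimum. For $\theta=\infty$, put $\sigma=\kappa=s$.

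**Lemma D.2.** *We have $M_r=e^{\kappa t+o(t)}$. For some $\delta_1>0$, and uniformly over sets $E$ determined by the coordinates in $[-\delta_1t,0]$,*
$$m_r(E)\le e^{o(t)}M_r\,p_n^\sigma(E).$$

*Proof.* Partition $\Sigma$ into cylinders $A$ on $[-\tau,0]$, stopping as soon as $J^{(\tau)}\ge1/r$ throughout $A$ or $\tau=n$. All these cylinders have $\tau\asymp t$. For $x\in A$, put $S=\log J^{(\tau)}(x)$, so that $S=\min(t,\log J^{(n)}(x))+O(1)$.

By Lemma B.1(d) and (B.2), $G_r*q\asymp(\sqrt g)^{(\tau)}/Z_{-\tau,0}[\sqrt g]$ on $A$. Lemma B.1(a) and (B.3) then give, uniformly in $A$,
$$m_r(A)\asymp\frac{\mu(A)\,g^{(\tau)}(x)}{Z_{-\tau,0}[\sqrt g]^2}=p_n^\sigma(A)\,e^{\sigma S+\tau\Lambda(\sigma)+o(t)}.\tag{D.4}$$
Since $\sigma\ge0$ and $\Lambda(\sigma)\ge0$, the exponent is at most $\kappa t+o(t)$. It remains to show that it equals $\kappa t+o(t)$ with $p_n^\sigma$-probability tending to one.

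For $\theta=\infty$, this holds for every $A$. For finite $\theta$, Lemma B.2 gives $\log J^{(n)}=\theta|\Lambda'(\sigma)|t+o(t)$ with probability tending to one. If $\sigma>0$, minimality gives $\theta|\Lambda'(\sigma)|\ge1$, so $S=t+o(t)$. If $\Lambda(\sigma)>0$, then $\sigma<s$, and minimality gives $\theta|\Lambda'(\sigma)|\le1$. In that case,
$$(n-\tau)\log\lambda\le\log J^{(n)}-S=o(t).$$
Both assertions now follow by summing (D.4). ∎

### D.3. Exact scaling

Lemma D.2 determines $M_r$ only up to a factor $e^{o(t)}$. Exchanging patterns upgrades it to a ratio limit.

**Lemma D.3.** *Suppose that $\Phi$ has two periodic orbits with different Lyapunov exponents. For every $\beta\in\mathbb R$ and every cylinder $E$, including $E=\Sigma$,*
$$m_{re^\beta}(E)=e^{-\sigma\beta}m_r(E)+o(M_r).\tag{D.5}$$
*Moreover, $m_r/M_r$ converges weakly to $p_\infty^\sigma$.*

*Proof.* Decrease $\delta_1$ so that $\delta_1t\le n/2$, and so that Lemma D.1 applies to $x$ and $\gamma x$ for every replacement $\gamma$ within $[-\delta_1t,\delta_1t]$. Let $j_\sigma$ be the Jacobian (B.1) for $p_n^\sigma$, and write $\Delta=\Delta(x,\gamma x)$. Then $j_0=e^{\sigma\Delta+o(1)}j_\sigma$. Since $q^2\mu$ has Jacobian $j_0$, Lemma D.1 gives
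$$m_r(\gamma E')=(1+o(1))\int_{E'}e^{\sigma\Delta}\,j_\sigma\,h_{re^{\Delta}}\,q^2\,d\mu\tag{D.6}$$
for subsets $E'$ of the domain of $\gamma$.

*Exchanging patterns.* Let $\mathcal S$ be the set of numbers
$$\sum_{k\in\mathbb Z}\big(\log J(\Phi^kx')-\log J(\Phi^kx)\big),$$
where $x,x'\in\Sigma$ differ in finitely many coordinates. Fix $\beta\in\mathcal S$ and $\epsilon>0$. Let $A$ and $B$ be long central words of a pair that realizes $\beta$. They have a long common prefix and a long common suffix.

Translate these words to $N\asymp t$ positions in $[-\delta_1t/2,0]$, to the left of the coordinates determining $E$. Let $A_i$ and $B_i$ be the resulting cylinders. The terms defining $\Delta$ and $\log j_\sigma$ depend exponentially weakly on distant symbols. If the words are long enough, the replacement $A_i\to B_i$ therefore satisfies
$$\Delta=\beta+O(\epsilon),\qquad j_\sigma=e^{O(\epsilon)}\,p_n^\sigma(B_i)/p_n^\sigma(A_i)$$
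throughout $A_i$. It maps $E\cap A_i$ onto $E\cap B_i$. Divide (D.6) by $p_n^\sigma(B_i)$ and average over $i$. Since $\log h_r$ is Lipschitz in $\log r$, we get, for small $r$,
$$\int_E\bar B\,dm_r=e^{\sigma\beta+O(\epsilon)}\int_E\bar A\,dm_{re^\beta},\qquad \bar A=\frac1N\sum_i\frac{1_{A_i}}{p_n^\sigma(A_i)},\quad\bar B=\frac1N\sum_i\frac{1_{B_i}}{p_n^\sigma(B_i)}.$$

The functions $\bar A$ and $\bar B$ are bounded by a constant depending only on the word length. By Lemma B.1(c), they are within $\epsilon$ of one outside a set of $p_n^\sigma$-measure $O(e^{-ct})$. By Lemma D.2, that set has measure $o(M_r)$ under both $m_r$ and $m_{re^\beta}$. Letting $r\to0$ and then $\epsilon\to0$ proves (D.5) for $\beta\in\mathcal S$.

*All shifts occur.* The numbers $\beta$ for which (D.5) holds along all sequences with $n/t\to\theta$ form a group. It is closed by (B.2). If it is not $\mathbb R$, then $\mathcal S\subset a\mathbb Z$ for some $a>0$.

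Take two periodic sequences with a common period. Overwrite part of the first by $j$ periods of the second, using fixed connecting words. This gives numbers $\beta_j\in\mathcal S$, and $\beta_{j+1}-\beta_j$ converges to the difference of the two sums of $\log J$ over a period. That difference therefore lies in $a\mathbb Z$.

Since the coding is boundedly finite-to-one, there is an integer $d\ge1$ such that every point of period $p$ has a code of period $dp$. Let $o$ be a fixed point. Comparison with its code shows that
$$z(x)=\exp\big(2\pi id\,(\log J(x)-\log J(o))/a\big)$$
has product one over every periodic orbit. Livšic's theorem [22] states that such a Hölder circle-valued function equals $(v\circ\Phi)/v$ for a continuous circle-valued $v$. As $z$ is null-homotopic, the class of $v$ in $H^1(X)$ is fixed by $\Phi$, and is thus zero. So $v$ has a continuous logarithm. By connectedness of $X$, $\log J$ is a constant plus a continuous coboundary. All periodic orbits then have the same exponent, contrary to the hypothesis. This proves (D.5).

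*Identification of the limit.* Let $m$ be a weak limit point of $m_r/M_r$ on $\Sigma$, and fix a replacement $\gamma$. As $n\to\infty$, $j_\sigma$ converges uniformly to the Jacobian of $p_\infty^\sigma$. Divide the domain of $\gamma$ into cylinders on which $\Delta$ and $\log j_\sigma$ vary by at most $\epsilon$. On each of them, (D.5) cancels the factor $e^{\sigma\Delta}$ in (D.6), up to $e^{O(\epsilon)}$. Letting $\epsilon\to0$ shows that $m$ satisfies (B.1) for the weights of $p_\infty^\sigma$. By uniqueness, $m=p_\infty^\sigma$. ∎

### D.4. Proof of Theorem 2.1

If $\theta=0$, then $\|\nabla\log q\|_\infty\le C^n=K^{o(1)}$, so $\|q-\Pi_Kq\|=o(\|q\|)$. Since $q^2$ is proportional to $p_n$ and $\sigma(0)=0$, part (a) follows from (D.1).

Let $\theta>0$. Equation (D.5) with $E=\Sigma$ holds for every minimizer $\sigma$, so the minimizer is unique. Part (b) follows from convexity and $\Lambda'(0)=-\chi$.

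Let $\varphi$ be a trigonometric polynomial. The kernel $G_r$ is positive and is $O(r^\infty)$ at distances greater than $r^{1/2}$. Hence
$$\sum_ke^{-r^2|k|^2}|\widehat{\varphi q}(k)|^2=\langle\varphi q,G_r*(\varphi q)\rangle=m_r(|\varphi|^2)+o(M_r).$$
Taking $r=\sqrt v/K$ and applying Lemma D.3 gives, for every $v>0$,
$$\frac1{M_{1/K}}\sum_ke^{-v|k|^2/K^2}|\widehat{\varphi q}(k)|^2\to v^{-\sigma/2}\,p_\infty^\sigma(|\varphi|^2).$$
Pointwise convergence of Laplace transforms of positive measures implies convergence of their distribution functions at the continuity points of the limit [23, Section XIII.1]. Thus, for a constant $c_\sigma>0$ and every $w>0$,
$$\|\Pi_{wK}(\varphi q)\|^2/M_{1/K}\to c_\sigma\,w^\sigma\,p_\infty^\sigma(|\varphi|^2).\tag{D.7}$$

With $\varphi=1$, this shows that an annulus of bounded width around $|k|=K$ carries a vanishing fraction of $\|\Pi_Kq\|^2$. The difference $\varphi\Pi_Kq-\Pi_K(\varphi q)$ involves only the coefficients of $q$ in such an annulus. By (D.1) and (D.7), $\omega_{n,K}(|\varphi|^2)\to p_\infty^\sigma(|\varphi|^2)$ almost surely. The functions $|\varphi|^2$ span a dense subspace of $C(X)$, and $p_n^\sigma\to p_\infty^\sigma$. Bounded convergence proves (a).

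The limit in (c) is the continuous seminorm $f\mapsto\mathbb E|p_\infty^\sigma(f)-p_\infty^0(f)|$. Since $C(X)$ is separable, it suffices to show that these two measures on $X$ always differ. The Jacobian of $p_n^\sigma$ under $W^v$ is
$$\det DW^v(x)\;p_n^\sigma(W^vx)/p_n^\sigma(x).\tag{D.8}$$
It converges uniformly to a continuous Jacobian for $p_\infty^\sigma$. The limits for $\sigma$ and $0$ differ by the factor $e^{-\sigma\Delta(x,W^vx)}$. This factor is not identically one, since $\sigma>0$ and $J$ is not constant. Both measures have full support, so they are distinct. ∎

## Appendix E. Proof of Theorem 2.2

### E.1. Affine maps are uniformly consistent

Let $\Phi$ be affine, so that $V$ and $J$ are constant. By passing to subsequences, it suffices to consider $K\to\infty$ with $n/\log K\to\theta$. The case $\theta=0$ is handled as in Appendix D.4. For $\theta>0$, Lemma D.2 gives $M_{1/K}\to\infty$.

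A Fejér kernel with frequencies in $|k|\le K$ has coefficients in $[0,1]$ and is at least $cK^2$ on a ball of radius $c/K$. Comparison with (B.2) gives $M_{1/K}\le C\|\Pi_Kq\|^2$. By positivity of $G_{1/K}$, every continuous $\varphi$ thus satisfies
$$\|\Pi_K(\varphi q)\|^2\le3\|\varphi\|_\infty^2M_{1/K}\le C\|\varphi\|_\infty^2\|\Pi_Kq\|^2.\tag{E.1}$$

We have $\partial_Vq=\eta_nq$, where $\eta_n$ converges uniformly to a continuous function $\eta$, with error $O(J^{-n})$. Hence $|\hat q(k)|\le C/(1+|k\cdot V|)$. In an annulus of bounded width around $|k|=K$, there are $O(1)$ lattice points with $j\le|k\cdot V|\le j+1$ for each $j\le K/2$, and $O(K)$ other lattice points. The sum of $|\hat q(k)|^2$ over the annulus is therefore bounded. It follows that
$$\Pi_K(\varphi q)=\varphi\,\Pi_Kq+o(\|\Pi_Kq\|)$$
in $L^2$ for trigonometric polynomials $\varphi$, and by (E.1) for all continuous $\varphi$. Since $\partial_V$ commutes with $\Pi_K$, every weak limit point $m$ of $|\Pi_Kq|^2\mu/\|\Pi_Kq\|^2$ satisfies $\partial_Vm=2\eta m$.

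It remains to show that this equation forces $m=p_\infty^0$. Let $\vartheta_\tau$ be the image of $m/g^{(\tau)}$ under $\Phi^{-\tau}$, normalized to unit mass. Then $|\partial_V\vartheta_\tau|\le C\vartheta_\tau$ uniformly in $\tau$, and
$$m(f)=\frac{\int(fg^{(\tau)})\circ\Phi^\tau\,d\vartheta_\tau}{\int g^{(\tau)}\circ\Phi^\tau\,d\vartheta_\tau}.$$
Let $f$ be Lipschitz. An unstable translation of size $\epsilon$ changes $\vartheta_\tau$ by a factor $e^{O(\epsilon)}$. A stable translation of size $\epsilon$ changes $g^{(\tau)}\circ\Phi^\tau$ by such a factor, and changes $f\circ\Phi^\tau$ by $O(\epsilon)$. We may therefore mollify $\vartheta_\tau$ at scale $\epsilon$ and obtain
$$m(f)=\frac{p_\tau\big(f\cdot v_\tau\circ\Phi^{-\tau}\big)}{p_\tau\big(v_\tau\circ\Phi^{-\tau}\big)}+O(\epsilon).$$
For fixed $\epsilon$, the mollified probability densities $v_\tau$ lie in a compact subset of $C(X)$. By Lemma B.1(a), the denominator is bounded below. By Lemma B.1(b), the ratio converges to $p_\infty^0(f)$ as $\tau\to\infty$. Letting $\epsilon\to0$ gives $m=p_\infty^0$, and (2.2) follows from (D.1).

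### E.2. Uniform consistency forces constant expansion

Assume (2.2). For a trigonometric polynomial $f$,
$$\int_0^\infty\langle\Pi_Kq,f\Pi_Kq\rangle\,2r^2Ke^{-r^2K^2}dK=\sum_{k,l}\overline{\hat q(k)}\,\hat f(k-l)\,\hat q(l)\,e^{-r^2\max(|k|,|l|)^2}.$$
Since $|k-l|$ is bounded, the right side equals $m_r(f)+O(rM_{r/2})$. By (B.2), $M_{r/2}\le CM_r$ and $\|\Pi_Kq\|^2\le C(1+rK)^CM_r$. Equations (2.2) and (D.1), with dominated convergence in the variable $rK$, give
$$\sup_n\mathbb E\,|m_r(f)/M_r-p_n(f)|\to0\qquad(r\to0).\tag{E.2}$$
By a finite net argument, this remains true with a supremum over any compact subset of $C(X)$ inside the expectation.

Suppose that $J$ is not constant. Choose $x_*$ and $v$ with $\beta=\Delta(x_*,W^vx_*)\ne0$. Let $f\ge0$ be continuous, nonzero, and supported where $|\Delta(x,W^vx)-\beta|\le\epsilon$. Let $j$ be the Jacobian (D.8) with $\sigma=0$. As $n$ and the observations vary, it stays in a compact subset of $C(X)$. For small $r$, Lemma D.1 and (B.2) give
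$$m_r(f\circ W^{-v})=e^{O(\epsilon)}m_{re^\beta}(fj),\qquad p_n(f\circ W^{-v})=p_n(fj)\ge c_\epsilon>0.$$
By (E.2), $\log(M_{re^\beta}/M_r)=O(\epsilon)$ with probability tending to one, uniformly in $n$. This logarithm is bounded and $\epsilon$ is arbitrary, so its mean tends to zero uniformly in $n$.

Summing over a geometric sequence of scales gives $\sup_n\mathbb E\log M_r=o(t)$. But Lemma D.2 with $\theta=\infty$ gives $t^{-1}\log M_r\to s>0$ almost surely. This contradicts Fatou's lemma. Hence $J$ is constant.

### E.3. Constant expansion forces an affine map

We now have $\Phi_*V=\pm JV$. Taking divergences and using area preservation gives $(\operatorname{div}V)\circ\Phi^{-1}=\pm J\operatorname{div}V$. Since $J>1$ and $\operatorname{div}V$ is bounded, $\operatorname{div}V=0$.

On $\mathbb R^2$, write $V=(\cos\vartheta,\sin\vartheta)$. The last equation says that $\vartheta$ is constant along the integral curves of $V^\perp$. These curves are therefore complete straight lines. They are disjoint, hence parallel, so $V$ is constant.

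Lift $\Phi$ to $x\mapsto Ax+w(x)$ with $w$ periodic. Since $D\Phi\,V=\pm JV$, the derivative $\partial_Vw$ is constant. It has mean zero, so it vanishes. Unstable leaves are dense, so $w$ is constant and $\Phi$ is affine. ∎
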